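# Exact Solution of Second-Order TV Regression and of Well-Conditioned Generalized TV Problems in Strongly Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*— B-splines turn an inverse problem with generalized total-variation (gTV) regularization into a finite problem, which is then solved iteratively. We ask whether its exact solution can be computed with a number of arithmetic operations that depends only on the dimensions. First, we solve the continuous-domain problem with second-order TV and unweighted least squares at $M$ arbitrary points in $O(M^4\log^2M)$ operations. The same bound holds for univariate convex regression. Second, for polynomial splines of any fixed order on arbitrary knots, we show that a descent along B-splines stops at the exact solution. The number of steps is polynomial in the number of knots and in the condition number of the data term in the B-spline basis. Third, we obtain a strongly polynomial algorithm for arbitrarily weighted data when the system and regularization matrices have small integer entries. This extends Tardos' theorem from linear programs to separable convex quadratic programs. All three results follow from one finite-termination principle, based on quasi-interpolation of the unknown solution.**

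***Index Terms*— Inverse problems, total variation, B-splines, convex regression, trend filtering, strongly polynomial algorithms.**

## I. Introduction

A standard way to recover a function from measurements $\mathbf y\approx\boldsymbol\nu(f)$ is to solve

$$\min_f\ \tfrac12\|\boldsymbol\nu(f)-\mathbf y\|_2^2+\lambda\|\mathrm D^kf\|_{\mathcal M},\tag{1}$$

where $\|\cdot\|_{\mathcal M}$ is the total-variation norm of a measure. This problem has spline solutions with few knots [2]. Debarre, Fageot, Gupta, and Unser [1] restrict the knots to a grid and expand $f$ in B-splines. Their finite problem is exactly equivalent to the restricted continuous one.

That exactness does not carry over to the solver. The algorithm of [1] runs ADMM and then a simplex step. The simplex step needs the exact fitted measurements, which ADMM provides only in the limit. The experiments of [1] also indicate that the stability of B-splines speeds up the computation. We prove that this stability, together with locality, gives exact solutions after a polynomial number of operations.

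### A. The Second-Order Problem

Take $k=2$ and samples at $x_1<\dots<x_M$. Among all functions with prescribed values $c_m=f(x_m)$, the piecewise-linear interpolant has the smallest regularization cost [3], [7]. The full continuous-domain problem therefore reduces to

$$\min_{\mathbf c\in\mathbb R^M}\ \tfrac12\|\mathbf c-\mathbf y\|_2^2+\lambda\sum_{m=2}^{M-1}|u_m-u_{m-1}|,\qquad u_m=\frac{c_{m+1}-c_m}{x_{m+1}-x_m}.\tag{2}$$

This is $\ell_1$ trend filtering [4], [5]. Replacing the penalty by the constraints $u_m\ge u_{m-1}$ gives convex regression, which goes back to Hildreth [6].

The first-order counterparts, isotonic regression and TV denoising, are solved exactly in $O(M)$ operations [9]–[11]. For (2) and for convex regression at arbitrary points, we know of no earlier bound that is polynomial in $M$ alone. The difficulty is that the gaps $x_{m+1}-x_m$ can have arbitrarily different magnitudes.

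### B. Model of Computation

Inputs are rational. An *operation* is an addition, subtraction, multiplication, division, or comparison. An algorithm is *strongly polynomial* if its number of operations is polynomial in the number of input entries and all intermediate numbers have bit size polynomial in that of the input [8]. Every algorithm below meets the second requirement.

Some assumption on the measurements is to be expected. With sign constraints and an arbitrary system matrix, the discrete problem contains nonnegative least squares. A strongly polynomial algorithm in that generality would give one for all linear programs.

### C. Our Approach

Suppose that an algorithm visits splines that are optimal for their own knots and signs. There are exponentially many such splines. We compare the cost of each one with that of a quasi-interpolant of the unknown solution on the same knots. By B-spline stability, the two costs exceed the optimum by comparable amounts. By locality, the second cost is a small integer combination of polynomially many fixed numbers. Such combinations cannot halve more than polynomially many times, so geometric convergence forces finite termination.

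It remains to obtain geometric convergence at a rate that does not depend on the knot positions. For this, we decompose any spline stably into B-splines whose jumps never cancel.

### D. Related Works

Convex quadratic programs can be solved in time polynomial in their bit size [12]. For linear programs, Tardos [13] removed the dependence on the costs and the right-hand side. Granot and Skorin-Kapov [14] extended this to strictly convex quadratic programs, with a bound that depends on the bit sizes of both the constraint matrix and the Hessian. Their result covers (2) for equally spaced samples.

Removing the dependence on a diagonal Hessian is a classical question [16], which Végh [15] settled for network flows. We know of no earlier solution for general integer constraint matrices. Other strongly polynomial classes rely on sign or dominance properties of the Hessian [17].

Active-set methods [18], [19] and path-following methods (see [21] for a recent one) are finite. Finiteness alone gives no polynomial bound: Wolfe's method can take exponentially many steps on general instances [20].

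We use several known ideas. Our refitting step is the minor cycle of Wolfe [18]. Lemma 2 is a form of a lemma of Goemans that Radzik used to analyze Newton's method [22]. Decompositions without cancellation go back to Rockafellar [24], and our contribution there is the norm bound. The local functionals are those of de Boor and Fix [23]. The inner iteration of Appendix D is a relative of the iterative convex minorant algorithm [27].

### E. Outline and Contributions

Section II sets up the discrete problem. Our contributions are as follows.

- In Section III, we prove the finite-termination principle.
- In Section IV, we prove the stable B-spline decomposition, for every order and all knot positions.
- In Section V, we give an exact algorithm for splines of fixed order whose cost is polynomial in the number of knots and in the condition number of the data term. We also solve (2) and convex regression in $O(M^4\log^2M)$ operations.
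- In Section VI, we treat integer matrices with arbitrary weights, including separable convex quadratic programs.

## II. Discrete Problem

### A. Definitions

All our problems consist in minimizing

$$J(\mathbf c)=\tfrac12\mathbf c^T\mathbf Q\mathbf c-\mathbf q^T\mathbf c+\sum_{i=1}^P\varphi_i\big((\mathbf{Lc}-\mathbf b)_i\big),\qquad \varphi_i(a)=\sup_{\eta\in\Lambda_i}\eta a,\tag{3}$$

over $\mathbf c\in\mathbb R^N$. The matrix $\mathbf Q$ is symmetric positive semidefinite. Each $\Lambda_i\subset\mathbb R$ is a nonempty closed interval with endpoints $\lambda_i^-\le\lambda_i^+$, which may be infinite.

The choice $\Lambda_i=[-\lambda,\lambda]$ gives $\lambda|a|$. The choice $(-\infty,0]$ imposes $a\ge0$, and $\{0\}$ imposes nothing. A system matrix $\mathbf H$ corresponds to $\mathbf Q=\mathbf H^T\mathbf H$ and $\mathbf q=\mathbf H^T\mathbf y$.

A point is *feasible* if its cost is finite. We assume that $J$ has a feasible minimizer $\mathbf c^*$, with cost $J^*$. We also assume that $\ker\mathbf Q\cap\ker\mathbf L=\{\mathbf 0\}$. This can always be arranged by appending the identity matrix to $\mathbf L$ with $\Lambda_i=\{0\}$.

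Write $\|\mathbf c\|_{\mathbf Q}^2=\mathbf c^T\mathbf Q\mathbf c$, and call $\Delta(\mathbf c)=J(\mathbf c)-J^*$ the *gap*. The function $J-\frac12\|\cdot-\mathbf c^*\|_{\mathbf Q}^2$ is convex and has $\mathbf 0$ as a subgradient at $\mathbf c^*$. Hence

$$\tfrac12\|\mathbf c-\mathbf c^*\|_{\mathbf Q}^2\le\Delta(\mathbf c).\tag{4}$$

### B. Basic Points

The *pattern* of a feasible point is the vector $\sigma\in\{-,0,+\}^P$ of signs of its residuals $\mathbf{Lc}-\mathbf b$. We associate with it

$$A_\sigma=\{\mathbf c:(\mathbf{Lc}-\mathbf b)_i=0\text{ whenever }\sigma_i=0\},$$

$$J_\sigma(\mathbf c)=\tfrac12\mathbf c^T\mathbf Q\mathbf c-\mathbf q^T\mathbf c+\sum_{\sigma_i\ne0}\lambda_i^{\sigma_i}(\mathbf{Lc}-\mathbf b)_i .$$

Feasibility implies that the coefficients $\lambda_i^{\sigma_i}$ are finite. The functions $J$ and $J_\sigma$ agree at every point of $A_\sigma$ where no residual has the sign opposite to $\sigma_i$.

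**Definition 1** (Basic Point)**.** *A feasible point with pattern $\sigma$ is* basic *if it is the unique minimizer of $J_\sigma$ on $A_\sigma$.*

A basic point is determined by a linear system formed from the input, so its bit size is polynomial.

**Lemma 1.** *From any feasible $\mathbf c$, one can compute a basic point $\mathrm{Refit}(\mathbf c)$ of no greater cost in at most $P+1$ stages, each of which solves a linear system.*

The proof is given in Appendix A.

## III. Finite Termination

### A. A Counting Lemma

**Lemma 2.** *Let $\boldsymbol\omega\in\mathbb R^R$, let $Z,\Gamma\ge1$, and let $\mathbf z_1,\dots,\mathbf z_K\in\mathbb Z^R$ have entries bounded by $Z$ in absolute value. Suppose that positive numbers $\Delta_j$ satisfy*

$$\Delta_{j+1}\le\Delta_j/2,\qquad \Delta_j\le\mathbf z_j^T\boldsymbol\omega\le\Gamma\Delta_j.$$

*Then $K=O\big(R\log(2RZ)\log(2\Gamma)\big)$.*

*Proof.* Retain every $\lceil\log_2(2\Gamma)\rceil$-th index, and let $K'$ be the number retained. The retained values $\mathbf z_j^T\boldsymbol\omega$ are positive and at least halve at each step. Each one exceeds the sum of all later ones, so their $2^{K'}$ subset sums are distinct. The subset sums of the corresponding vectors are then distinct as well. Thus $2^{K'}\le(2K'Z+1)^R$, which gives $K'=O(R\log(2RZ))$. □

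### B. Termination Principle

**Definition 2** (Dictionary)**.** *Let $Z,\Gamma\ge1$. Vectors $\mathbf e_1,\dots,\mathbf e_m\in\mathbb R^N$ form an* $(m,Z,\Gamma)$-dictionary *if, for every basic point $\mathbf c$ with pattern $\sigma$, there are integers $1\le z_0\le Z$ and $|z_j|\le Z$ such that*

$$\tilde{\mathbf c}=\frac1{z_0}\sum_{j=1}^mz_j\mathbf e_j\in A_\sigma,\qquad\|\tilde{\mathbf c}-\mathbf c\|_{\mathbf Q}\le\Gamma\|\mathbf c-\mathbf c^*\|_{\mathbf Q}.\tag{5}$$

The dictionary may depend on $\mathbf c^*$, since it is never computed. The point $\tilde{\mathbf c}$ need not be feasible.

**Theorem 1** (Finite Termination)**.** *Suppose that an $(m,Z,\Gamma)$-dictionary exists, and put $R=(m+P+1)^2$. Every sequence of non-optimal basic points whose gaps at least halve at each step has length $O\big(R\log(2RZ)\log(2\Gamma Z)\big)$.*

*Proof.* Let $\mathbf c$ be basic, and take $\tilde{\mathbf c}$ as in (5). Since $\mathbf c$ minimizes the quadratic $J_\sigma$ on $A_\sigma$,

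$$J_\sigma(\tilde{\mathbf c})=J(\mathbf c)+\tfrac12\|\tilde{\mathbf c}-\mathbf c\|_{\mathbf Q}^2.$$

By (4) and (5),

$$\Delta(\mathbf c)\le J_\sigma(\tilde{\mathbf c})-J^*\le(1+\Gamma^2)\Delta(\mathbf c).\tag{6}$$

Now expand $2z_0^2\big(J_\sigma(\tilde{\mathbf c})-J^*\big)$. It is a combination of the finite numbers among

$$\mathbf e_j^T\mathbf Q\mathbf e_l,\quad\mathbf q^T\mathbf e_j,\quad\lambda_i^\pm(\mathbf{Le}_j)_i,\quad\lambda_i^\pm b_i,\quad J^*,$$

with integer coefficients bounded by $2Z^2$. This list has at most $R$ entries and does not depend on $\mathbf c$. Lemma 2 applies with coefficient bound $2Z^2$ and comparison constant $2Z^2(1+\Gamma^2)$. □

## IV. B-Splines on Arbitrary Knots

### A. Local Stability

Fix an order $k\ge1$ and knots $T=\{t_1<\dots<t_n\}$, with $n>k$. We write $C_k$ for constants that depend only on $k$.

For $S\subset T$, let $\mathcal S_k(S)$ be the space of compactly supported functions $f$ such that

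$$\mathrm D^kf=\sum_{t\in S}a_t\,\delta(\cdot-t).$$

We call the $a_t$ the *jumps* of $f$, and the points with nonzero jumps its knots. The space is trivial if $|S|\le k$. Otherwise it has a basis made of the B-splines on $k+1$ consecutive points of $S$ [25]. We denote this basis by $\mathcal B(S)$ and use the usual normalization, in which $0\le\beta\le1$.

Let $\mathcal B$ be the set of B-splines on *all* subsets of $k+1$ points of $T$. It has at most $n^{k+1}$ elements. For each $\beta\in\mathcal B$, choose a longest interval $I_\beta$ between two consecutive knots of $\beta$.

**Lemma 3.** *There are linear functionals $\gamma_\beta$ on $\mathcal S_k(T)$, indexed by $\beta\in\mathcal B$, such that*

$$f=\sum_{\beta\in\mathcal B(S)}\gamma_\beta(f)\beta\qquad\text{for all }S\subset T,\ f\in\mathcal S_k(S),\tag{7}$$

$$\|\gamma_\beta(f)\beta\|_{L_p(\mathbb R)}\le C_k\|f\|_{L_p(I_\beta)}\qquad\text{for all }f\in\mathcal S_k(T),\ 1\le p\le\infty.\tag{8}$$

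This classical fact is derived in Appendix B. For our purposes, it is essential that $\gamma_\beta$ does not depend on $S$.

### B. Decomposition Without Cancellation

A spline $u$ *conforms* to $g$ if, wherever $u$ has a nonzero jump, $g$ has a nonzero jump of the same sign. The terms of the ordinary expansion (7) usually fail to conform. The larger family $\mathcal B$ removes this defect at a polynomial cost.

**Theorem 2** (Stable Conformal Decomposition)**.** *Let $1\le p\le\infty$. Every $g\in\mathcal S_k(T)$ can be written as $g=\sum_{\beta\in\mathcal B}g_\beta$, where $g_\beta$ is a multiple of $\beta$ that conforms to $g$, and*

$$\sum_{\beta\in\mathcal B}\|g_\beta\|_{L_p}\le C_k\,n^{k(k+3)/2}\|g\|_{L_p}.$$

The proof is given in Appendix C.

## V. Exact Minimization on Arbitrary Knots

### A. B-Spline Descent

We identify $f\in\mathcal S_k(T)$ with its coefficients in $\mathcal B(T)$. In (3), we take $\mathbf b=\mathbf 0$ and let $\mathbf L$ map $f$ to its $n$ jumps. Suppose that, for some $p\in[1,\infty]$ and $\mu>0$,

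$$\mu\|f\|_{L_p}^2\le\|f\|_{\mathbf Q}^2\le\kappa\mu\|f\|_{L_p}^2\qquad\text{for all }f\in\mathcal S_k(T).\tag{9}$$

By Lemma 3, the best $\kappa$ equals the condition number of $\mathbf Q$ in the $L_p$-normalized B-spline basis, up to a factor polynomial in $n$. No condition number of $\mathbf L$ is involved. The algorithm does not need to know $p$, $\mu$, or $\kappa$.

> **Algorithm 1:** B-spline descent
>
> **Input:** $T$, $\mathbf Q$, $\mathbf q$, $(\Lambda_i)$
>
> 1. Set $f\leftarrow\mathrm{Refit}(0)$.
> 2. Find $\beta\in\mathcal B$ and $\theta\in\mathbb R$ that minimize $J(f+\theta\beta)$.
> 3. If $J(f+\theta\beta)=J(f)$, return $f$.
> 4. Set $f\leftarrow\mathrm{Refit}(f+\theta\beta)$ and go to Step 2.

The matrix $\mathbf L$ and the coefficients of each $\beta$ are rational functions of the knots, computable by divided differences and linear algebra. Each line search minimizes a convex piecewise-quadratic function with at most $k+1$ breakpoints. An iteration therefore costs $n^{O(k)}$ operations. It starts from a basic point, so bit sizes do not accumulate.

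**Theorem 3.** *Under (9), each iteration of Algorithm 1 multiplies the gap by at most*

$$1-\big(C_k\,\kappa\,n^{k^2+4k+1}\big)^{-1}.$$

*The algorithm returns the exact minimizer after at most*

$$C_k\,\kappa\,n^{k^2+6k+3}\log(n)\log(\kappa n)$$

*iterations. It is thus strongly polynomial when $k$ is fixed and $\kappa$ is bounded by a polynomial in $n$.*

*Proof.* Let $f$ be the current point, $\Delta$ its gap, and $g=f^*-f$, where $f^*$ is the minimizer. Theorem 2 and (9) give a conformal decomposition with

$$\sum_\beta\|g_\beta\|_{\mathbf Q}\le A\|g\|_{\mathbf Q},\qquad A^2=C_k\kappa n^{k(k+3)}\ge1.$$

If $\varphi$ is convex and finite at $a$, and the increments $d_j$ all have the same sign, then

$$\sum_j\big[\varphi(a+d_j)-\varphi(a)\big]\le\varphi\Big(a+\sum_jd_j\Big)-\varphi(a).$$

By conformality, we can apply this at every knot. For $0\le\theta\le1$, we obtain

$$\begin{aligned}\sum_\beta\big[J(f+\theta g_\beta)-J(f)\big]&\le J(f+\theta g)-J(f)+\tfrac{\theta^2}2\sum_\beta\|g_\beta\|_{\mathbf Q}^2\\&\le-\theta\Delta+\theta^2A^2\Delta,\end{aligned}$$

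where the last step uses convexity and (4). With $\theta=1/(2A^2)$, some B-spline lowers the cost by at least $\Delta/(4A^2n^{k+1})$. This proves the contraction. It also shows that the algorithm stops only at the minimizer.

Next, put $e_\beta=\gamma_\beta(f^*)\beta$ for $\beta\in\mathcal B$. If $f$ is basic with knot set $S$, then $A_\sigma=\mathcal S_k(S)$. This space contains $\tilde f=\sum_{\beta\in\mathcal B(S)}e_\beta$. By (7)–(9),

$$\|\tilde f-f\|_{\mathbf Q}=\Big\|\sum_{\beta\in\mathcal B(S)}\gamma_\beta(f^*-f)\beta\Big\|_{\mathbf Q}\le C_kn\sqrt\kappa\,\|f^*-f\|_{\mathbf Q}.$$

The $e_\beta$ thus form a dictionary with $m\le n^{k+1}$, $Z=1$, and $\Gamma=C_kn\sqrt\kappa$. By Theorem 1, the gap halves at most $C_kn^{2k+2}\log(n)\log(\kappa n)$ times before it vanishes. Each halving takes at most $C_k\kappa n^{k^2+4k+1}$ iterations. □

### B. Denoising of Any Order

**Corollary 1.** *Fix $k$. Given any finite set of candidate knots in $(0,1)$, and the inner products of $y$ with the B-spline basis, the minimizer of*

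$$\tfrac12\|f-y\|_{L_2(0,1)}^2+\lambda\|\mathrm D^kf\|_{\mathcal M(0,1)}$$

*among splines of order $k$ on these knots can be computed in strongly polynomial time.*

*Proof.* Add the knots $0$ and $1$. Add $k-1$ more beyond each endpoint, spaced by the length of the adjacent knot interval. Put $\Lambda_i=\{0\}$ at all added knots. For each $\beta\in\mathcal B(T)$, we can choose $I_\beta\subset[0,1]$. Lemma 3 then gives (9) with $p=2$ and $\kappa\le C_kn^2$. □

### C. The Continuous-Domain Second-Order Problem

For (2), use the knots $x_1-1,x_1,\dots,x_M,x_M+1$, and leave the first two and last two unpenalized. The B-spline coefficients are the values $f(x_m)$, so $\mathbf Q=\mathbf I$ and $\|f\|_{L_\infty}=\|\mathbf c\|_\infty$. Condition (9) holds with $\kappa=M$ for all sample positions, and Algorithm 1 is strongly polynomial. The same is true for convex regression, and for positive weights whose ratios are polynomially bounded. The latter case covers repeated sample positions.

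A different descent step gives a smaller exponent.

**Theorem 4.** *For arbitrary $x_1<\dots<x_M$, $\mathbf y$, and $\lambda>0$, Problem (2) is solved exactly by a strongly polynomial algorithm with $O(M^4\log^2M)$ operations. The same holds for unweighted least-squares convex regression.*

The proof is given in Appendix D. The output solves the continuous-domain Problem (1) for $k=2$ and point samples, with no restriction on the knots. The construction of [7] then turns the fitted values into a solution with the fewest knots.

## VI. Integer Matrices and Arbitrary Weights

For polynomial splines on a uniform grid, $\mathbf L$ has integer entries up to a scalar. In that case the data term may be singular, and its weights may be arbitrarily unbalanced.

**Theorem 5.** *Let $\mathbf L$ be an integer matrix. Suppose that we are given an $M\times N$ integer matrix $\mathbf G$ and a positive diagonal matrix $\mathbf W$ such that*

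$$\mathbf G^T\mathbf W\mathbf G\preceq\mathbf Q\preceq\kappa\,\mathbf G^T\mathbf W\mathbf G.\tag{10}$$

*Under the assumptions of Section II-A, a basic minimizer of (3) can be computed with a number of operations polynomial in $\kappa$ and in the bit size of $(\mathbf G,\mathbf L)$. The bound has no other dependence on $\mathbf Q$, $\mathbf W$, $\mathbf q$, $\mathbf b$, or the $\Lambda_i$.*

The proof is given in Appendix E. Taking for $\mathbf G$ the rows of the identity matrix that carry positive weights gives the following extension of [13] and of the quadratic case of [15].

**Corollary 2.** *Let $\mathbf A$ be an integer matrix and $w_j\ge0$. If the program*

$$\min_{\mathbf c}\ \sum_j\big(\tfrac12w_jc_j^2-q_jc_j\big)\quad\text{subject to}\quad\mathbf{Ac}\ge\mathbf b$$

*has a solution, then one can be computed with a number of operations polynomial in the bit size of $\mathbf A$ alone.*

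Theorem 5 also applies to the discrete problem of [1] for the operator $\mathrm D^k$, with arbitrarily weighted samples at any $M\ge k$ distinct grid points. Indeed, $(k-1)!\,\mathbf H$ is then an integer matrix whose entries have $O(k\log(2k))$ bits. Here $k$ may be part of the input, and $M$ may be smaller than $N$.

The output is also sparse. Since $\mathbf L$ has full row rank $N-k$, we have $\dim A_\sigma=k+\|\mathbf{Lc}\|_0$. At a basic point, $\mathbf H$ is injective on $A_\sigma$. Hence $\|\mathbf{Lc}\|_0\le M-k$, which is the bound of the representer theorem in [1].

## VII. Conclusion

We have shown that second-order TV regression and convex regression, with unweighted samples at arbitrary points, are solvable in strongly polynomial time. The same principle covers well-conditioned spline problems of every fixed order on arbitrary knots, as well as arbitrarily weighted problems with small integer matrices.

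The results are theoretical, and we have not tried to optimize the exponents. For orders $k\ge3$ with samples at arbitrary positions, Theorem 3 requires an injective system matrix and depends on its conditioning. For $k=2$, we do not obtain a strongly polynomial bound when both the positions and the weights are arbitrary. We leave these two cases open.

## Appendix

### A. Proof of Lemma 1

Let $\sigma$ be the pattern of the current point, and let $V$ be the direction space of $A_\sigma$.

Suppose first that $\mathbf Q$ is positive definite on $V$. Compute the minimizer $\hat{\mathbf c}$ of $J_\sigma$ on $A_\sigma$. If its pattern is $\sigma$, return it. Otherwise move toward $\hat{\mathbf c}$ until a nonzero residual first vanishes.

In the remaining case, choose a nonzero $\mathbf v\in V\cap\ker\mathbf Q$. Then $\mathbf{Lv}\neq\mathbf 0$, and $J_\sigma$ is affine along $\mathbf v$. If it is not constant, orient $\mathbf v$ so that it decreases. Some nonzero residual must then reach zero along the ray, because $J$ is bounded below. If it is constant, orient $\mathbf v$ so that some nonzero residual reaches zero. Move to the first point where this happens.

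Along each move, $J=J_\sigma$ is nonincreasing. Each move adds a zero to the pattern, so there are at most $P$ moves.

A move is a central or parallel projection onto a hyperplane $(\mathbf{Lc}-\mathbf b)_i=0$. In homogeneous coordinates, it is a linear map of polynomial bit size, determined by $\sigma$, $i$, and the input. A composition of at most $P$ such maps has polynomial bit size. □

### B. Proof of Lemma 3

Let $\beta$ have knots $\tau_0<\dots<\tau_k$, and put

$$\psi(x)=\frac1{(k-1)!}\prod_{j=1}^{k-1}(\tau_j-x).$$

The de Boor–Fix formula [23] states that, whenever $\beta\in\mathcal B(S)$, the coefficient of $\beta$ in $f\in\mathcal S_k(S)$ is

$$\sum_{j=0}^{k-1}(-1)^{k-1-j}\psi^{(k-1-j)}(x)f^{(j)}(x),$$

for any interior point $x$ of $I_\beta$. For general $f$, define $\gamma_\beta(f)$ by applying this formula to the $L_2(I_\beta)$-orthogonal projection of $f$ onto the polynomials of degree less than $k$. This gives (7).

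Since $\tau_k-\tau_0\le k|I_\beta|$, rescaling $I_\beta$ to unit length gives

$$|\gamma_\beta(f)|\le C_k|I_\beta|^{-1/p}\|f\|_{L_p(I_\beta)}.$$

Finally, $\|\beta\|_{L_p}\le(k|I_\beta|)^{1/p}$, which proves (8). □

### C. Proof of Theorem 2

Let $\ell(u)$ be the length of the smallest interval that contains the support of $u$. For $s\ge0$, put

$$\|g\|_{(s)}=\max_I|I|^s\|g\|_{L_\infty(I)},$$

where $I$ ranges over the open intervals between consecutive points of $T$.

We prove by induction on $k$ that, for every $s\ge0$, each $g\in\mathcal S_k(T)$ is a finite sum of conforming multiples $g_j$ of B-splines with

$$\sum_j\ell(g_j)^s\|g_j\|_{L_\infty}\le C_{k,s}\,n^{E(k,s)}\|g\|_{(s)},\qquad E(k,s)=ks+\tfrac{k(k+1)}2.\tag{11}$$

The constants are bounded for bounded $s$.

The theorem follows with $s=1/p$. Indeed, $\|g_j\|_{L_p}\le\ell(g_j)^{1/p}\|g_j\|_{L_\infty}$, and $\|g\|_{(1/p)}\le C_k\|g\|_{L_p}$ by equivalence of norms on polynomials. It remains only to collect the multiples of each B-spline.

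*1) Splines With Few Knots:* We first show that a spline $u\in\mathcal S_k(T)$ with at most $2k$ knots is a sum of conforming multiples of B-splines whose sup norms total at most $C_k\|u\|_{L_\infty}$.

Let $S$ be its knot set. There is nothing to prove if $|S|\le k+1$. Otherwise, let $\beta$ and $\beta'$ be the first and last elements of $\mathcal B(S)$, and set

$$v=\gamma_\beta(u)\beta-\gamma_{\beta'}(u)\beta'.$$

By (8), $\|v\|_{L_\infty}\le C_k\|u\|_{L_\infty}$. Only $\beta$ has a jump at the first point of $S$, and only $\beta'$ has one at the last. Passing from $u$ to $u+\theta v$ therefore multiplies the first jump by $1+\theta$ and the last by $1-\theta$.

It follows that the values of $\theta$ for which $u+\theta v$ conforms to $u$ form an interval $[-\theta_1,\theta_2]$, with $0<\theta_1,\theta_2\le1$. Both endpoint splines have fewer knots than $u$ and sup norm at most $(1+C_k)\|u\|_{L_\infty}$. Moreover, $u$ is a convex combination of them. Repeating this to depth at most $k-1$ proves the claim. By conformality, each resulting term has $\ell$ at most $\ell(u)$.

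*2) Order One:* Decompose the positive and negative parts of the step function $g$ along the connected components of their superlevel sets. This gives a finite sum $g=\sum_jh_j\mathbb 1_{K_j}$, where each $K_j$ is an interval with endpoints in $T$. Every term conforms to $g$. On each knot interval $I$,

$$\sum_{j:\,I\subset K_j}|h_j|=\|g\|_{L_\infty(I)}.$$

Charge the term $j$ to a longest knot interval $I\subset K_j$, so that $|K_j|\le n|I|$. Summing over $I$ gives

$$\sum_j|h_j|\,|K_j|^s\le n^{s+1}\|g\|_{(s)}.\tag{12}$$

This is (11) for $k=1$.

*3) Induction Step:* Let $k\ge2$. The derivative $g'\in\mathcal S_{k-1}(T)$ has the same jumps as $g$. Markov's inequality for polynomials gives $\|g'\|_{(s+1)}\le C_k\|g\|_{(s)}$.

Apply the induction hypothesis with exponent $s+1$ to write $g'=\sum_ju_j$, with nonzero terms. Let $z_j$ be the left endpoint of the support of $u_j$. Put $\ell_j=\ell(u_j)$ and $\mu_j=\int u_j\neq0$. Then $\sum_j\mu_j=0$. Since $|\mu_j|\le\ell_j\|u_j\|_{L_\infty}$,

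$$X:=\|g\|_{(s)}+\sum_j|\mu_j|\ell_j^s\le C_{k,s}\,n^{E(k-1,s+1)}\|g\|_{(s)}.\tag{13}$$

Consider the step function $g_0=\sum_j\mu_j\mathbb 1_{[z_j,\infty)}\in\mathcal S_1(T)$. The difference $g_0-g$ is the sum of the functions

$$\mu_j\mathbb 1_{[z_j,\infty)}(x)-\int_{-\infty}^xu_j.$$

The $j$-th one is bounded by $|\mu_j|$ and vanishes outside the support of $u_j$. If it is nonzero on a knot interval $I$, then $\ell_j\ge|I|$. Hence $\|g_0\|_{(s)}\le X$.

We now match the positive masses $\mu_i$ with the negative masses $\mu_j$. First match masses that sit at the same point, as far as possible. What remains at each point is the jump of $g_0$. The conformal decomposition of $g_0$ from Part 2 matches these remainders: each term $h\mathbb 1_K$ pairs $|h|$ units of mass at the two ends of $K$. By (12), we obtain numbers $\pi_{ij}\ge0$ with marginals $|\mu_i|$ and $|\mu_j|$ such that

$$\sum_{z_i\ne z_j}\pi_{ij}|z_i-z_j|^s\le n^{s+1}X.$$

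Define

$$g_{ij}(x)=\int_{-\infty}^x\Big(\frac{u_i}{|\mu_i|}+\frac{u_j}{|\mu_j|}\Big),$$

so that $g=\sum_{i,j}\pi_{ij}g_{ij}$. Each $g_{ij}$ is a difference of two distribution functions, and is therefore bounded by $1$. It belongs to $\mathcal S_k(T)$, conforms to $g$, and has at most $2k$ knots. Also, $\ell(g_{ij})\le|z_i-z_j|+\ell_i+\ell_j$. Hence

$$\sum_{i,j}\pi_{ij}\,\ell(g_{ij})^s\le3^s(n^{s+1}+1)X.$$

Apply Part 1 to every $g_{ij}$. Together with (13) and the identity $E(k,s)=E(k-1,s+1)+s+1$, this proves (11). □

### D. Proof of Theorem 4

Write either problem in the form (3), with $\mathbf Q=\mathbf I$ and with the $M-2$ slope differences as the rows of $\mathbf L$. We start from $\mathrm{Refit}(\mathbf 0)$. Each round halves the gap and then applies Refit.

*1) Cost of a Round:* Put $h_m=x_{m+1}-x_m$, and use the increments $v_m=c_{m+1}-c_m=h_mu_m$ as variables. Minimize over the remaining additive constant. The Hessian of the data term in $\mathbf v$ is then the inverse of the tridiagonal matrix with diagonal $2$ and off-diagonals $-1$. Its eigenvalues lie in $[1/4,M^2/4]$, and a gradient costs $O(M)$ operations.

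In the variables $u_m$, the proximal map of the regularizer is a first-order TV denoising problem, or an isotonic regression, with weights proportional to $h_m^2$. It is computed exactly in $O(M)$ operations [9], [11].

We run the accelerated proximal-gradient method with the rational momentum coefficients $(j-1)/(j+2)$. For a gradient with Lipschitz constant $B$, its gap after $j$ steps is at most $2B\|\mathbf v_0-\mathbf v^*\|_2^2/(j+1)^2$ [26, Sec. 10.7]. Here $B=M^2/4$, and $\|\mathbf v_0-\mathbf v^*\|_2^2\le8\Delta$ by strong convexity, where $\Delta$ is the initial gap. Thus $3M$ steps halve the gap. Each step is piecewise affine with coefficients of polynomial bit size, so the iterates of a round have polynomial bit size.

The linear systems in Refit are tridiagonal in the basis of hat functions. Each is formed and solved in $O(M)$ operations. A round therefore costs $O(M^2)$. A basic point is optimal exactly when one proximal-gradient step leaves it fixed, which gives the stopping test.

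*2) Number of Rounds:* Let $\mathbf c$ be basic, and call its knots, together with $x_1$ and $x_M$, the nodes. Let $\tilde{\mathbf c}$ be the piecewise-linear interpolant of $\mathbf c^*$ at the nodes. Then $\tilde{\mathbf c}-\mathbf c$ is the interpolant of $\mathbf c^*-\mathbf c$, so

$$\|\tilde{\mathbf c}-\mathbf c\|_2\le\sqrt M\,\|\mathbf c^*-\mathbf c\|_2.$$

Thus (6) holds with $\Gamma=\sqrt M$.

For each pair $i<j$, consider the chord of $\mathbf c^*$ from $x_i$ to $x_j$. Record $\lambda$ times its slope, and its data cost on the samples $i,\dots,j-1$. (The slopes are not needed for convex regression.) The quantity $J_\sigma(\tilde{\mathbf c})-J^*$ is a combination of these $O(M^2)$ numbers and one fixed constant, with integer coefficients bounded by $2$. Lemma 2 bounds the number of rounds by $O(M^2\log^2M)$. □

### E. Proof of Theorem 5

Write $\mathbf W=\operatorname{diag}(w_l)$, with the rows ordered so that $w_1\ge\dots\ge w_M>0$. Let $Z\ge1$ bound the absolute values of all subdeterminants of the matrix obtained by stacking $\mathbf L$ and $\mathbf G$. We can take $\log Z$ polynomial in their bit size.

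We use Tardos' theorem [13] in the following form. A linear program can be solved with a number of operations polynomial in the bit size of its constraint matrix, whatever its costs and right-hand side. Intermediate numbers have polynomial bit size, and in standard form an optimal vertex can be returned. This provides a feasible starting point. It also settles the case $M=0$, so we assume $M\ge1$.

*1) Dictionary:* Let $\mathbf c$ be basic with pattern $\sigma$, and let $V$ be the direction space of $A_\sigma$. By (10), $\mathbf G$ is injective on $V$. Scan its rows $\mathbf G_l$ in order, and keep a row when its restriction to $V$ is independent of those already kept. The kept rows, indexed by a set $F$, form a basis of the dual of $V$.

Let $\tilde{\mathbf c}$ be the unique point of $A_\sigma$ with $\mathbf G_l\tilde{\mathbf c}=\mathbf G_l\mathbf c^*$ for $l\in F$. As a dictionary, take the coordinate vectors of $\mathbb R^N$ multiplied by the numbers $b_i$ and $\mathbf G_l\mathbf c^*$. There are $N(P+M)$ such vectors. By Cramer's rule, $\tilde{\mathbf c}$ is a combination of them of the form required in Definition 2.

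On $V$, each row satisfies

$$\mathbf G_l=\sum_{j\in F,\ j\le l}\rho_{lj}\mathbf G_j.$$

Complete the kept rows to a basis with rows of $\mathbf L$ for which $\sigma_i=0$. Cramer's rule then gives $|\rho_{lj}|\le Z$. Since $w_j\ge w_l$ for $j\le l$,

$$\sqrt{w_l}\,|\mathbf G_l(\tilde{\mathbf c}-\mathbf c)|\le Z\sum_{j\in F}\sqrt{w_j}\,|\mathbf G_j(\mathbf c^*-\mathbf c)|\le Z\sqrt M\,\|\mathbf c^*-\mathbf c\|_{\mathbf Q}.$$

Thus (5) holds with $\Gamma=ZM\sqrt\kappa$.

*2) Linearized Problem:* Fix a basic point $\mathbf c$ with gap $\Delta$. Put $\mathbf a=\mathbf{Lc}-\mathbf b$ and $\mathbf d=\mathbf{Qc}-\mathbf q$. Then

$$J(\mathbf c+\mathbf g)-J(\mathbf c)=\Psi(\mathbf g)+\tfrac12\|\mathbf g\|_{\mathbf Q}^2,$$

$$\Psi(\mathbf g)=\mathbf d^T\mathbf g+\sum_i\big[\varphi_i(a_i+(\mathbf{Lg})_i)-\varphi_i(a_i)\big].$$

For radii $r_l\ge0$, let $v(\mathbf r)$ be the maximum of $-\Psi(\mathbf g)$ under the constraints $|\mathbf G_l\mathbf g|\le r_l$. It is finite by (10), because $J$ is bounded below. Linear-programming duality gives

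$$v(\mathbf r)=\min\Big\{\alpha(\boldsymbol\eta)+\sum_lr_l|\xi_l|\ :\ \mathbf L^T\boldsymbol\eta+\mathbf G^T\boldsymbol\xi=-\mathbf d,\ \eta_i\in\Lambda_i\Big\},\tag{14}$$

where $\alpha(\boldsymbol\eta)=\sum_i[\varphi_i(a_i)-\eta_ia_i]\ge0$.

After splitting variables into positive and negative parts, both programs have constraint matrices built from $\mathbf L$, $\mathbf G$, and identity blocks. Tardos' algorithm returns an optimal $\mathbf g$, and an optimal pair $(\boldsymbol\eta,\boldsymbol\xi)$ that comes from a vertex.

Every feasible pair in (14) satisfies $\Psi(\mathbf g)\ge-\alpha(\boldsymbol\eta)-\boldsymbol\xi^T\mathbf{Gg}$ for all $\mathbf g$. Using (10) and completing the squares gives

$$\Delta\le U(\boldsymbol\eta,\boldsymbol\xi):=\alpha(\boldsymbol\eta)+\sum_l\frac{\xi_l^2}{2w_l}.\tag{15}$$

*3) Search for a Direction:* Solve (14) with $\mathbf r=\mathbf 0$, and set $U=U(\boldsymbol\eta,\boldsymbol\xi)$. Then proceed as follows.

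- (a) If $U=0$, stop: $\mathbf c$ is optimal by (15). Otherwise set $\mathbf r=\mathbf 0$.
- (b) Solve both programs at $\mathbf r$. If $v(\mathbf r)\ge U/4$, return $\mathbf g$.
- (c) If $\xi_l^2/w_l\le U/(2M)$ for all $l$, replace $U$ by $U(\boldsymbol\eta,\boldsymbol\xi)$ and go to (a).
- (d) Otherwise pick an index $l$ that violates this inequality, set $r_l=U/(2|\xi_l|)$, and go to (b).

When (b) does not return, we have $\alpha(\boldsymbol\eta)<U/4$ and $r_l|\xi_l|<U/4$ for every $l$. Step (c) therefore at least halves $U$. While $U$ is fixed, the successive values of $|\xi_l|$ used in (d) for a given $l$ are positive and also at least halve.

At a vertex, the entries of $(\boldsymbol\eta,\boldsymbol\xi)$ are combinations of the entries of $\mathbf d$ and the finite $\lambda_i^\pm$. The coefficients are rational, with numerators and a common denominator $z_0\ge1$ whose bit sizes are polynomial in that of $(\mathbf G,\mathbf L)$.

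Consequently, $z_0|\xi_l|$ and $2z_0^2U(\boldsymbol\eta,\boldsymbol\xi)$ are integer combinations of polynomially many numbers, with coefficients of polynomial bit size. These numbers depend on $\mathbf c$ and the input, but not on $\mathbf r$. By Lemma 2, every one of the halving sequences above has polynomial length. The search thus ends after polynomially many linear programs. The values of $U$ and $\mathbf r$ are formed directly from vertices, so their bit sizes stay polynomial.

*4) Progress and Termination:* Step (d) maintains $w_lr_l^2\le MU/2$. A returned direction therefore satisfies

$$\Psi(\mathbf g)\le-U/4,\qquad\|\mathbf g\|_{\mathbf Q}^2\le\kappa M^2U/2.$$

Take $\theta=1/(2\kappa M^2)$. The convexity of $\Psi$ and (15) give

$$J(\mathbf c+\theta\mathbf g)-J(\mathbf c)\le-\frac{\theta U}4+\frac{\theta^2\kappa M^2U}4=-\frac U{16\kappa M^2}\le-\frac\Delta{16\kappa M^2}.$$

We perform an exact line search along $\mathbf g$, apply Refit, and repeat. The gap halves every $O(\kappa M^2)$ rounds. By Part 1 and Theorem 1, it vanishes after polynomially many halvings, and the search then stops at (a). Each round starts from a basic point, so bit sizes do not accumulate. □
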